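\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\opt}{\textnormal{\textsc{Opt}}}
\newcommand{\alg}{\textnormal{\textsc{Alg}}}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}
\newcommand{\bj}{\mathbf{j}}

\title{The Cost of Chasing Maximum Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic algorithm has \emph{competitive recourse} $c$ if it edits its solution at most $c$ times as much as an offline algorithm that always holds an optimal solution. Bhattacharya, Buchbinder, Levin and Saranurak obtained competitive recourse $\mathrm{poly}(1/\eps,\log n)$ for $(1-\eps)$-approximate bipartite matching and for $(2+\eps)$-approximate load balancing. We prove that the slack in both approximation ratios is necessary.

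For $(1-\eps)$-approximate matching in general $n$-vertex graphs, with $0\le\eps\le1/2$, the best competitive recourse lies between $N^{1-o(1)}$ and $O(N\log n)$, where $N=\min\{n,1/\eps\}$. In particular, keeping a maximum matching can cost $n^{1-o(1)}$ edits per update online, on sequences where $O(1)$ amortized edits suffice offline. On forests we prove a lower bound of $\widetilde\Omega(\sqrt N)$, and a lower bound of $\Omega(1/\eps)$ when $1/\eps$ is at most a fixed power of $\log n$. For load balancing with $n$ unit jobs, every constant approximation ratio below $2$ requires competitive recourse $\widetilde\Omega(\sqrt n)$.

The lower bounds are unconditional, and hold for randomized algorithms against an oblivious adversary. They are built from codes with local decoding procedures.
\end{abstract}

\section{Introduction}

We consider a graph on $n$ vertices that starts empty and undergoes a sequence $\sigma$ of single-edge insertions and deletions. After update $t$, an online algorithm outputs a matching $M^t$ of the current graph. Its \emph{recourse} is $\alg(\sigma)=\sum_t|M^t\oplus M^{t-1}|$. Let $\mu^t$ be the maximum matching size at time $t$. The algorithm is \emph{$(1-\eps)$-approximate} if $\E|M^t|\ge(1-\eps)\mu^t$ for every fixed $\sigma$ and $t$. Let $\opt(\sigma)$ be the least recourse of a sequence of maximum matchings chosen with full knowledge of $\sigma$. The algorithm has \emph{competitive recourse} $c$ if $\E[\alg(\sigma)]\le c\cdot\opt(\sigma)+c_0$ for all $\sigma$, where $c_0$ does not depend on $\sigma$.

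Bhattacharya, Buchbinder, Levin and Saranurak \cite{BBLS23} developed a general method for such guarantees, based on chasing positive bodies and rounding online. For bipartite matching it gives competitive recourse $O(\eps^{-4}\log n\log(n/\eps))$, with a small additive cost per update. For load balancing it gives a $(2+\eps)$-approximation with polylogarithmic competitive recourse. They also prove that chasing arbitrary positive bodies requires slack.

That lower bound limits the method, but it does not apply to the combinatorial problems. Its constraints come from a Hadamard matrix and are imposed at no charge, whereas a graph changes one edge at a time. The familiar hard instance for exact matching does not help either. Adding and removing edges at the two ends of a long path forces $\Omega(n)$ edits per update, but the offline algorithm pays them too. These examples leave open the possibility that exact maximum matchings have polylogarithmic competitive recourse. We show that the right answer is almost linear.

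\subsection{Our Results}

Throughout, $0\le\eps\le1/2$ and $N=\min\{n,1/\eps\}$, with $N=n$ when $\eps=0$. All our lower bounds apply to randomized algorithms with unlimited computation, against an oblivious adversary. They hold even for the weaker guarantee
\begin{equation}\label{eq:weak}
\E[\alg(\sigma)]\le c\cdot\big(\opt(\sigma)+|\sigma|\big)+c_0,
\end{equation}
which grants the algorithm $c$ free edits per update. Since $\opt$ is integral, they also hold against the fractional offline optimum used in \cite{BBLS23}.

\begin{theorem}[General Graphs]\label{thm:general}
Every $(1-\eps)$-approximate algorithm for dynamic matching in general graphs has competitive recourse at least
\[
N\cdot\exp\left(-O\big((\log N)^{2/3}(\log\log N)^{1/3}\big)\right)=N^{1-o(1)}\qquad\text{as }N\to\infty.
\]
\end{theorem}

No update can cost more than $n$ edits. So for exact matching, the promise that an offline solution makes $O(1)$ amortized edits per update is worth at most a factor $n^{o(1)}$ to an online algorithm. A short argument from known techniques gives a nearly matching upper bound.

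\begin{theorem}[Upper Bound]\label{thm:upper}
There is a randomized algorithm for general graphs that always satisfies $|M^t|\ge(1-\eps)\mu^t$ and has $\E[\alg(\sigma)]\le O(N\log n)\cdot\opt(\sigma)$ for every fixed $\sigma$.
\end{theorem}

We make no claim about its running time. Unlike the algorithm of \cite{BBLS23}, it is only compared with offline solutions that are maximum matchings.

\paragraph{Bipartite Matching.} The proof of Theorem~\ref{thm:general} uses odd cycles. When $1/\eps$ is polylogarithmic, a linear dependence on $1/\eps$ is necessary even without any cycles.

\begin{theorem}[Forests]\label{thm:forest}
For every fixed integer $\kappa\ge1$, every $(1-\eps)$-approximate algorithm has competitive recourse $\Omega_\kappa(\min\{1/\eps,\log^\kappa n\})$, even if the graph is always a forest.
\end{theorem}

Taking $\eps=\log^{-\kappa}n$ with $\kappa$ large rules out $O(\eps^{-a}\log^bn)$ for all constants $a<1$ and $b$. Thus the exponent $4$ of $1/\eps$ in \cite{BBLS23} can be lowered to $1$ for our benchmark, and no further.

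\paragraph{Load Balancing.} Here jobs arrive and depart, and each job must be assigned to one of the machines allowed for it. The makespan is the largest load of a machine. As in \cite{BBLS23}, $n$ is the total number of jobs, and recourse counts arrivals, departures and reassignments. The offline algorithm keeps the optimal makespan at all times.

\begin{theorem}[Load Balancing and Exact Matching in Forests]\label{thm:load}\leavevmode
\begin{enumerate}
\item[(1)] Fix $\gamma\in(0,1]$. Every load balancing algorithm whose expected makespan is at most $2-\gamma$ times the optimum at each time has competitive recourse $\Omega_\gamma(\sqrt n/\log^8n)$. This holds for unit jobs, each allowed on at most three machines, and for sequences that can be served offline with makespan $1$ and no reassignments.
\item[(2)] Every $(1-\eps)$-approximate matching algorithm has competitive recourse $\Omega(\sqrt N/\log^8N)$, even if the graph is always a forest.
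\end{enumerate}
\end{theorem}

Together with \cite[Corollary 4.6]{BBLS23}, part (1) shows that $2$ is the approximation threshold for polylogarithmic competitive recourse. Table~\ref{tab} collects the bounds. We do not settle the ratio exactly $2$, and for exact bipartite matching a gap remains between $\widetilde\Omega(\sqrt n)$ and $O(n\log n)$.

\begin{table}[h]
\centering\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Problem}&\textbf{Approximation}&\textbf{Lower bound}&\textbf{Upper bound}\\\hline
General matching&exact&$n^{1-o(1)}$&$O(n\log n)$\\
&$1-\eps$, \ $\eps\ge1/n$&$(1/\eps)^{1-o(1)}$&$O(\eps^{-1}\log n)$\\\hline
Bipartite matching&exact&$\widetilde\Omega(\sqrt n)$&$O(n\log n)$\\
&$1-\eps$, \ $\eps\ge\log^{-\kappa}n$&$\Omega_\kappa(1/\eps)$&$O(\eps^{-1}\log n)$\\\hline
Load balancing&constant below $2$&$\widetilde\Omega(\sqrt n)$&--\\
&constant above $2$&--&polylogarithmic \cite{BBLS23}\\\hline
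\end{tabular}
\caption{Competitive recourse. Entries without a citation are proved in this paper.}\label{tab}
\end{table}

\subsection{Connections to Previous Work}

\paragraph{Competitive Recourse.} Feldman, Kehne, Levin and Sarkar \cite{FKLS26} obtain competitive recourse $O(\log n)$ for general matching, at an approximation ratio of about $0.4$. For a rank-one uniform matroid, which is matching in a star, they give an $\Omega(n)$ lower bound against an \emph{adaptive} adversary and observe a logarithmic one against an oblivious adversary. The latter is the strongest earlier lower bound for matching in our model that we know of. Lower bounds for chasing general convex bodies, such as the linear bound of Christianson \cite{Chr26}, use requests that need not come from graphs.

\paragraph{Multistage and Online Matching.} Gupta, Talwar and Wieder \cite{GTW14} study perfect matchings under changing edge costs, with a charge for switching edges. They show that the offline problem is NP-hard to approximate within $n^{1-\delta}$, and Bampis, Escoffier, Lampis and Paschos \cite{BELP18} extend this to bipartite graphs. These results concern polynomial-time algorithms and allow many edges to change in one step. Ours concern the lack of information about the future, under single-edge updates. Our use of long paths as expensive Boolean variables is in the spirit of such hardness reductions. Departures are essential in Theorem~\ref{thm:load}(1): if unit jobs only arrive and makespan $1$ stays feasible, then $O(\log^2n)$ amortized reassignments suffice \cite{BHR19}.

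\paragraph{Borrowed Tools.} Lemma~\ref{lem:code} is a form of the standard decoding of Reed--Muller codes along lines. The view of local decoding through disjoint recovery sets is due to Katz and Trevisan \cite{KT00}. Expressing parity constraints by perfect matchings is classical; see Fisher \cite{Fis66}. Lemma~\ref{lem:test} nests expander codes \cite{SS96}, following the relaxed locally correctable codes of Kumar and Mon \cite{KM24} and Cohen and Yankovitz \cite{CY24}. The upper bound combines online covering \cite{AAABN09,BN09}, one variable per edge lifetime as in \cite{GTW14}, and lazy rebuilding as in \cite{GP13,BPS20}.

\subsection{Techniques and Overview}

In each construction the offline algorithm stores an encoding of a random string in its matching. The adversary reveals the string gradually, and each revelation forces the online algorithm far from its current matching. The difficulty is a conflict between two requirements. A bit is expensive to change if it controls a long alternating path, but a graph has room for only $n/L$ disjoint paths of length $L$. With such paths, one cannot expect a ratio above $\min\{L,n/L\}\le\sqrt n$.

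Section~\ref{sec:general} passes this barrier by letting different bits share the same vertices. We build a gadget called a \emph{wire}, which carries one bit. A long wire consists of short wires that store a codeword. They are arranged in a series of groups, and the parity of every group equals the bit of the long wire. Changing that bit therefore requires a change in every group. By regrouping the short wires, the adversary makes the long wire carry a fresh bit of the message. The offline algorithm pays only for the junctions, since the codeword stays the same. Recursion produces $n^{1-o(1)}$ independent bits. Each costs $n^{1-o(1)}$ to change and only $n^{o(1)}$, amortized, to bring to the top.

Section~\ref{sec:bip} treats forests, where we impose parity constraints temporarily, one clause at a time. For Theorem~\ref{thm:forest}, many disjoint constraints depend on each new bit, so leaving a few vertices unmatched does not help. For Theorem~\ref{thm:load}, random short clauses keep finding violations until the algorithm has changed many variables. Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}.

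\section{Preliminaries}

\textbf{Notation.} Logarithms are natural unless a base is shown, and $[k]=\{1,\dots,k\}$. We let the offline algorithm change its solution between updates. Merging such a change with the preceding update does not increase its recourse. For a $(1-\eps)$-approximate algorithm and a fixed sequence,
\begin{equation}\label{eq:deficit}
\Pr[M^t\text{ is not maximum}]\le\E\big[\mu^t-|M^t|\big]\le\eps\mu^t.
\end{equation}
We will average this inequality over random sequences.

\textbf{Reducing to One Phase.} A \emph{phase} is a random update sequence that starts and ends with the empty instance.

\begin{lemma}\label{lem:phase}
Suppose that a phase always satisfies $|\sigma|+\opt(\sigma)\le S$, and that every algorithm with a given approximation guarantee has expected recourse at least $C$ on it. If such an algorithm satisfies \eqref{eq:weak}, then $c\ge C/S$.
\end{lemma}
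\begin{proof}
Concatenate $H$ independent phases. After any fixed prefix of phases, the algorithm is again a randomized algorithm with the same approximation guarantee. It therefore pays at least $HC$ in expectation. The offline solutions can be concatenated, so $HC\le cHS+c_0$. Let $H\to\infty$.
\end{proof}

Inserting and deleting one edge gives $c\ge1/4$ for matching, since $\eps\le1/2$. One job does the same for load balancing. We may therefore ignore parameter ranges in which the claimed bound is a constant.

\textbf{A Code with Parallel Recovery Sets.} We use a linear code $b\mapsto Ab$ in which each message bit can be read from every block of some partition of the coordinates.

\begin{lemma}\label{lem:code}
Let $q\ge2$ be a power of two, let $d\ge1$, and put $K=q^d$ and $R=\binom{q+d-2}{q-1}$. There are a matrix $A\in\F_2^{K\times R}$ and partitions $\mathcal P_1,\dots,\mathcal P_R$ of $[K]$ into blocks of size $q$ such that
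\begin{equation}\label{eq:code}
\sum_{a\in B}A(a,i)=\mathbf 1[i=j]\qquad\text{for all }i,j\in[R]\text{ and }B\in\mathcal P_j.
\end{equation}
Moreover, $\max\{q^{d-1}/(d-1)!,\ d^{q-1}/(q-1)!\}\le R\le K$.
\end{lemma}
\begin{proof}
Identify $[K]$ with $\F_q^d$. The homogeneous polynomials of degree $q-1$ in $d$ variables form a space of dimension $R$. All individual degrees are below $q$, so distinct polynomials define distinct functions. Hence $R\le K$, and there are points $v_1,\dots,v_R$ and polynomials $f_1,\dots,f_R$ in this space with $f_i(v_j)=\mathbf 1[i=j]$. In particular $v_j\ne0$. Let $\mathcal P_j$ consist of the lines in direction $v_j$.

By homogeneity, the coefficient of $\tau^{q-1}$ in $f_i(a+\tau v_j)$ is $f_i(v_j)$. In characteristic two, $\sum_{\tau\in\F_q}\tau^e$ equals $0$ for $0\le e\le q-2$ and equals $1$ for $e=q-1$. So $f_i$ sums to $f_i(v_j)$ on every line of $\mathcal P_j$. Choose an $\F_2$-linear map $\lambda:\F_q\to\F_2$ with $\lambda(1)=1$, and set $A(a,i)=\lambda(f_i(a))$. The lower bounds on $R$ follow by expanding $\binom{q+d-2}{d-1}$ and $\binom{q+d-2}{q-1}$.
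\end{proof}

\section{A Lower Bound for General Graphs}\label{sec:general}

Theorem~\ref{thm:general} follows from the next lemma.

\begin{lemma}\label{lem:main}
Let $q,K,R$ be as in Lemma~\ref{lem:code}, and let $m\ge1$ satisfy $24K^m\le N$. Every $(1-\eps)$-approximate algorithm satisfying \eqref{eq:weak} has
\[
c=\Omega\left(\frac{(R/q)^m}{mqK}\right),
\]
with an absolute implied constant.
\end{lemma}

As a warmup, the choice $q=2$ and $d=4$ gives $K=16$ and $R=4$, and already yields $\Omega(N^{1/4}/\log N)$. We first optimize the parameters and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Set $d=\lceil(\log N/\log\log N)^{1/3}\rceil$, let $q$ be the power of two in $[d^d,2d^d)$, and set $m=\lfloor\log_K(N/24)\rfloor$. Then $\log K=O(d^2\log d)$, so $m\ge1$ for large $N$. We have
\[
\frac Rq\ge\frac{K}{q^2(d-1)!}\ge\frac K{q^3},\qquad K^m\ge\frac N{24K},\qquad q^{3m}=K^{3m/d}\le N^{3/d}.
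\]
Lemma~\ref{lem:main} gives $c=\Omega\big(N/(mqK^2N^{3/d})\big)$. The logarithm of the denominator is $O(d^2\log d+(\log N)/d)=O((\log N)^{2/3}(\log\log N)^{1/3})$.
\end{proof}

\subsection{Wires}

Let $g=K/q$, and fix an order of the $g$ blocks of each partition $\mathcal P_j$. Every wire $W$ has two \emph{terminals}, $\vin(W)$ and $\vout(W)$.

A wire of level $0$ consists of its two terminals and an edge between them. A wire $W$ of level $h\ge1$ contains $K$ disjoint wires $W_1,\dots,W_K$ of level $h-1$, its \emph{children}. It has four more vertices: its two terminals, a vertex $\vin'(W)$ adjacent to $\vin(W)$, and a vertex $\vout'(W)$ adjacent to $\vout(W)$. We call these two edges the \emph{end edges} of $W$.

The remaining edges depend on a \emph{setting} $j\in[R]$. If $B_1,\dots,B_g$ are the blocks of $\mathcal P_j$, we place a clique on each of the following disjoint sets, called \emph{junctions}:
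\begin{align*}
J_0&=\{\vin'(W)\}\cup\{\vin(W_a):a\in B_1\},\\
J_i&=\{\vout(W_a):a\in B_i\}\cup\{\vin(W_a):a\in B_{i+1}\}\qquad(1\le i<g),\\
J_g&=\{\vout(W_a):a\in B_g\}\cup\{\vout'(W)\}.
\end{align*}
The \emph{own edges} of $W$ are its end edges and junction edges. There are $O(gq^2)=O(qK)$ of them. The own edge of a level-$0$ wire is its only edge. The \emph{edges of $W$} are the own edges of $W$ and of its descendants.

For $\bj=(j_1,\dots,j_m)\in[R]^m$, the graph $G(\bj)$ consists of one wire of level $m$, the \emph{root}, in which every wire of level $h\ge1$ has setting $j_h$. It also has a \emph{closing edge} between the terminals of the root, which we do not count as an edge of the root. The vertex set is the same for all $\bj$, and its size is $2K^m+4(K^m-1)/(K-1)\le6K^m$. All other vertices of the dynamic graph stay isolated, and ``perfect'' refers to this vertex set.

Given a perfect matching of $G(\bj)$, define the \emph{state} $\chi(W)\in\F_2$ to be $0$ if $\vin(W)$ is matched by an edge of $W$, and $1$ otherwise. A wire has an even number of vertices, and only its terminals meet other edges. Using $\vout(W)$ in the definition therefore gives the same state.

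\begin{lemma}\label{lem:wire}
The following hold in $G(\bj)$.
\begin{enumerate}
\item[(1)] In every perfect matching, each wire $W$ of level $h\ge1$ satisfies
\begin{equation}\label{eq:parity}
\sum_{a\in B}\chi(W_a)=\chi(W)\qquad\text{for all }B\in\mathcal P_{j_h}.
\end{equation}
\item[(2)] Every assignment of states satisfying \eqref{eq:parity} is realized by a perfect matching. The own edges of $W$ in this matching depend only on the setting of $W$ and on the states of $W$ and its children.
\item[(3)] Two perfect matchings with different root states differ in at least $g^m$ edges.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a vertex of a junction of $W$ \emph{active} if it is a terminal of a child in state $1$, or if it is $\vin'(W)$ or $\vout'(W)$ and $W$ is in state $1$. The equations \eqref{eq:parity} for $W$ hold exactly when each of its junctions has an even number of active vertices.

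(1) The active vertices of a junction are precisely those matched by edges of that junction. Their number is even.

(2) For each wire in state $0$, take its end edges, or its only edge if its level is $0$. In each junction, pair up the active vertices by a fixed rule. Take the closing edge if the root is in state $1$. This covers every vertex exactly once.

(3) We show by induction that if the two matchings give different states to a wire of level $h$, then they differ in at least $g^h$ of its edges. A level-$0$ wire uses its edge exactly when its state is $0$. For $h\ge1$, \eqref{eq:parity} shows that each of the $g$ blocks contains a child with different states. These children are edge-disjoint, and each contributes at least $g^{h-1}$ edges.
\end{proof}

\subsection{The Update Sequence}

Let $M_0$ consist of all level-$0$ edges and all end edges. It is a perfect matching of every $G(\bj)$. Choose independent uniform bits $b(\bj)$ for $\bj\in[R]^m$. A phase proceeds as follows, with each set of edges processed in a fixed order.
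\begin{itemize}
\item Insert $M_0$, and then the closing edge.
\item For each $\bj\in[R]^m$ in lexicographic order, with $j_1$ changing most slowly:
\begin{itemize}
\item \emph{Rewire.} Insert the missing edges of $G(\bj)$. Then delete the edges outside $G(\bj)$.
\item \emph{Probe.} If $b(\bj)=0$, delete the closing edge. If $b(\bj)=1$, delete the end edge at the root's terminal $\vin$. Then reinsert the deleted edge.
\end{itemize}
\item Delete the edges outside $M_0$, and then delete $M_0$.
\end{itemize}
While the probed edge is absent, every perfect matching has root state $b(\bj)$.

\subsection{Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We bound both costs in one phase.

\textbf{Recourse of $\opt$.} Give each wire of level $h$ an address $(a_{h+1},\dots,a_m)\in[K]^{m-h}$. The root has the empty address, and the address of child $W_a$ is that of $W$ with $a$ prepended. For the index $\bj$, assign to the wire with this address the state
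\begin{equation}\label{eq:state}
\sum_{i_{h+1},\dots,i_m\in[R]}b(j_1,\dots,j_h,i_{h+1},\dots,i_m)\prod_{\ell=h+1}^mA(a_\ell,i_\ell).
\end{equation}
The state of its child number $a$ is then
\[
\sum_{i_h,\dots,i_m\in[R]}b(j_1,\dots,j_{h-1},i_h,\dots,i_m)\,A(a,i_h)\prod_{\ell=h+1}^mA(a_\ell,i_\ell).
\]
Sum this over $a\in B$, for a block $B\in\mathcal P_{j_h}$. By \eqref{eq:code}, only the terms with $i_h=j_h$ remain, and we recover \eqref{eq:state}. So \eqref{eq:parity} holds. Let $M(\bj)$ be the perfect matching given by Lemma~\ref{lem:wire}(2). Its root state is $b(\bj)$, so it avoids the probed edge.

The offline algorithm takes the edges of $M_0$ as they arrive. In each rewiring it switches to $M(\bj)$ after the insertions and before the deletions. After the last probe it returns to $M_0$. It holds a maximum matching at all times.

The main point is that \eqref{eq:state} depends on $\bj$ only through $(j_1,\dots,j_h)$. The same is therefore true of the own edges of a level-$h$ wire, both in $G(\bj)$ and in $M(\bj)$. In lexicographic order this prefix changes $R^h-1$ times, and there are $K^{m-h}$ wires of level $h$. Including the probes and the two ends of the phase, and using $R\le K$, we get
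\[
|\sigma|+\opt(\sigma)=O\Big(K^m+R^m+\sum_{h=1}^mR^hK^{m-h}\cdot qK\Big)=O(mqK^{m+1}).
\]

\textbf{Recourse of $\alg$.} Fix $\bj$. Let $M^-$ and $M^+$ be the algorithm's matchings just before and just after the deletion in the probe. Both are matchings of $G(\bj)$. At both times the graph contains the perfect matching $M(\bj)$, of size at most $3K^m$. By \eqref{eq:deficit}, each of $M^-$ and $M^+$ fails to be perfect with probability at most $3\eps K^m\le1/8$.

Let $\chi^-$ be the root state of $M^-$ if $M^-$ is perfect, and $0$ otherwise. No earlier update depends on $b(\bj)$, so $\Pr[\chi^-\ne b(\bj)]=1/2$. With probability at least $1/4$, then, both matchings are perfect and their root states differ. By Lemma~\ref{lem:wire}(3), the probe costs at least $g^m/4$ in expectation. The whole phase costs at least $R^mg^m/4=(R/q)^mK^m/4$, and Lemma~\ref{lem:phase} completes the proof.
\end{proof}

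\section{Forests and Load Balancing}\label{sec:bip}

\subsection{Registers and Clauses}\label{sec:reg}

We call the two sides of a bipartite graph \emph{jobs} and \emph{machines}. A \emph{register} of length $L$ is a path $v_0,u_1,v_1,\dots,u_L,v_L$, where the $u_i$ are jobs and the $v_i$ are machines. Its jobs have no other edges. If all of them are matched, they leave exactly one machine $v_h$ unused: $u_i$ is matched to $v_{i-1}$ for $i\le h$, and to $v_i$ for $i>h$. We call $h$ the \emph{gap}. Matchings with gaps $h$ and $h'$ assign $|h-h'|$ of these jobs differently.

Each register represents a Boolean variable. Its \emph{port} for value $0$ is $v_0$, and its port for value $1$ is $v_L$. A clause on distinct variables specifies one port per literal, namely the port of the value that satisfies the literal. A parity equation on $r$ variables is equivalent to $2^{r-1}$ clauses, one excluding each violating assignment.

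We keep a supply of \emph{clause jobs}, each joined to a private machine. We \emph{present} a collection of clauses on disjoint sets of variables in three steps, using one clause job per clause.
\begin{enumerate}
\item Join each clause job to the ports of its clause.
\item Delete the edges to the private machines. The time when this is complete is a \emph{checkpoint}.
\item Reinsert the edges to the private machines, and delete the edges from step 1.
\end{enumerate}
The graph is a forest throughout. Suppose that at a checkpoint a clause job is matched, and so are all jobs of its registers. Then one of these registers has its gap at the port specified by the clause.

A phase begins by inserting a fixed matching that covers all jobs, followed by the other register edges. It ends by deleting the same edges in reverse order. Suppose that one assignment satisfies every clause presented in the phase. Once the registers are built, the offline algorithm puts each gap at the port of the assigned value. It pays $O(1)$ per clause, and restores the fixed matching before the final deletions. It always holds a maximum matching, so
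\begin{equation}\label{eq:regopt}
|\sigma|+\opt(\sigma)=O(\text{number of vertices used}+\text{total size of the clauses presented}).
\end{equation}

\subsection{Dynamic Bipartite Matching}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
Let $q$ be the least power of two above $\kappa$, and apply Lemma~\ref{lem:code} with $d=\lfloor\frac12\log_qn\rfloor$. Then $K\le\sqrt n$ and $R=\Theta_\kappa(\log^{q-1}n)$. Set
\[
L=\min\left\{R,\ \left\lfloor\frac1{2^{q+3}q\eps}\right\rfloor\right\},
\]
with $L=R$ if $\eps=0$. We may assume $L\ge1$, since otherwise $1/\eps=O_\kappa(1)$. Use $K$ registers of length $L$ and $K/q$ clause jobs. There are at most $2KL$ jobs, and at most $n$ vertices when $n$ is large.

Choose $b\in\F_2^R$ uniformly. A phase has $R$ rounds. Round $j$ concerns the equations $\sum_{a\in B}x_a=b_j$ for $B\in\mathcal P_j$. It consists of $2^{q-1}$ presentations, each with one clause per block, which together cover all clauses of these equations. By \eqref{eq:code}, the assignment $x=Ab$ satisfies every clause. Since $L\le R$, \eqref{eq:regopt} gives $|\sigma|+\opt(\sigma)=O_\kappa(RK)$.

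Fix a round $j$. We observe the algorithm at the start of the round and at its checkpoints, which is at most $2^q$ times. Call a block \emph{spoiled} if its clause job, or a job of one of its registers, is unmatched at one of these times. A maximum matching covers all jobs, so by \eqref{eq:deficit} the expected number of spoiled blocks is at most $2^q\eps\cdot2KL\le K/(4q)$.

At the start of the round, set $z_a=1$ if register $a$ has all its jobs matched and its gap exceeds $L/2$. Otherwise set $z_a=0$. The vector $z$ is independent of $b_j$, so in expectation it violates the equations of $K/(2q)$ blocks. In expectation, at least $K/(4q)$ of these blocks are not spoiled.

Consider such a block $B$, at the checkpoint of the clause that excludes $z|_B$. Some register $a\in B$ has its gap at the port of value $1-z_a$. This gap has moved by at least $L/2$ since the round began. The blocks are disjoint, so the round costs at least $KL/(8q)$ in expectation. Summing over the $R$ rounds and applying Lemma~\ref{lem:phase} gives $c=\Omega_\kappa(L)=\Omega_\kappa(\min\{1/\eps,\log^\kappa n\})$.
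\end{proof}

\subsection{Dynamic Load Balancing}

For a polynomial bound we need short clauses together with a code of nearly linear length. The following lemma, proved in Appendix~\ref{app:test}, provides both.

\begin{lemma}\label{lem:test}
For an integer $\Lambda\ge1$, let $k=2^\Lambda$, $\delta=2^{-21}\Lambda^{-2}$ and $\eta=\delta/(72\Lambda)$. On a set of at most $9\Lambda k$ Boolean variables, there are assignments $x(b)$ for $b\in\F_2^{k/2}$, and distributions $\mathcal D_{j,\beta}$ over clauses of at most three literals for $j\in[k/2]$ and $\beta\in\F_2$, such that:
\begin{enumerate}
\item[(1)] For all $b$ and $j$, the assignment $x(b)$ satisfies every clause in the support of $\mathcal D_{j,b_j}$.
\item[(2)] If assignments $z^0$ and $z^1$ differ in at most $\delta k$ variables, then for each $j$ there is a $\beta$ such that $z^\beta$ violates a clause drawn from $\mathcal D_{j,\beta}$ with probability at least $\eta$.
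\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:load}]
We prove both parts together, with $\gamma=1/2$ in part (2). Take $Z=\lceil(2/\eta)\log(2/\gamma)\rceil=O_\gamma(\Lambda^3)$ disjoint copies of the variables of Lemma~\ref{lem:test}. Represent each variable by a register of length $k$. Choose independent uniform strings $b^1,\dots,b^Z\in\F_2^{k/2}$, one per copy.

A phase has $k/2$ rounds of $k$ steps each. A step of round $j$ presents $Z$ clauses at once, where the clause for copy $i$ is a fresh sample from $\mathcal D_{j,b^i_j}$. For matching, clauses are presented as in Section~\ref{sec:reg}. For load balancing, the register jobs arrive at the start of the phase and depart at its end, and each is allowed on its two adjacent machines. A clause is a new unit job allowed on its ports. In each step the $Z$ clause jobs arrive, a checkpoint occurs, and they depart.

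The numbers of jobs and vertices are $O_\gamma(\Lambda^4k^2)$. Choose the largest $\Lambda$ for which this bound is at most $n$ in part (1), or at most $N$ in part (2). Later phases reuse the same jobs: each possible clause needs just one job, and we may keep a job for every clause in the supports of the distributions, of which the construction in Appendix~\ref{app:test} has $O(\Lambda k)$ per copy.

\textbf{Recourse of $\opt$.} The assignments $x(b^i)$ satisfy all presented clauses. For load balancing, the offline algorithm places the register jobs according to these assignments, and places each clause job on a free port. It has makespan $1$ and never reassigns a job. For matching we use \eqref{eq:regopt}. In both cases $|\sigma|+\opt(\sigma)=O_\gamma(\Lambda^4k^2)$.

\textbf{Recourse of $\alg$.} Call a checkpoint \emph{clean} if all jobs are assigned to distinct machines. Each checkpoint is clean with probability at least $\gamma$. In part (1), this is because the makespan is a positive integer with expectation at most $2-\gamma$. In part (2), it follows from \eqref{eq:deficit} and $\eps\mu^t\le\eps N/2\le1/2$.

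Give every register a \emph{label}, initially $0$. At a clean checkpoint, each register whose gap is at a port takes the value of that port as its label. A change of label is a \emph{flip}. After a clean checkpoint, the labels satisfy all clauses just presented. Between two consecutive flips of a register, all its $k$ jobs change machines. If a phase has $F$ flips, its recourse is therefore at least $k(F-9\Lambda kZ)$.

Fix a round $j$, and let $F_j$ be its number of flips. Call $\beta$ \emph{bad} for a copy if every assignment within distance $\delta k/2$ of that copy's labels at the start of the round violates a clause from $\mathcal D_{j,\beta}$ with probability at least $\eta$. By Lemma~\ref{lem:test}(2), each copy has a bad value. Let $Y$ count the copies $i$ for which $b^i_j$ is bad. The bits $b^i_j$ are independent of the starting labels, so $Y$ stochastically dominates a binomial variable with parameters $Z$ and $1/2$.

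Fix a step of the round. Let $\mathcal E$ be the event that the round has had at most $\delta k/2$ flips before this step, and that the labels before this step satisfy all $Z$ new clauses. Conditioned on the strings $b^i$ and on the past, $\mathcal E$ has probability at most $(1-\eta)^Y$. Hence
\[
\Pr[\mathcal E]\le\E\big[(1-\eta)^Y\big]\le(1-\eta/2)^Z\le\gamma/2.
\]
If the checkpoint is clean, $F_j\le\delta k/2$, and $\mathcal E$ fails, then this step has a flip. Writing $p=\Pr[F_j>\delta k/2]$, we see that the step has a flip with probability at least $\gamma/2-p$. If $p\le\gamma/4$, then $\E[F_j]\ge\gamma k/4$. If $p>\gamma/4$, then $\E[F_j]\ge\gamma\delta k/8$.

Summing over the rounds gives $\E[F]\ge\gamma\delta k^2/16$. For large $\Lambda$ this is at least twice $9\Lambda kZ$, so the expected recourse is $\Omega_\gamma(k^3/\Lambda^2)$. Lemma~\ref{lem:phase} gives $c=\Omega_\gamma(k/\Lambda^6)$. By the choice of $\Lambda$, this is $\Omega_\gamma(\sqrt n/\log^8n)$ in part (1) and $\Omega(\sqrt N/\log^8N)$ in part (2).
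\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

\textbf{The checks.} Start with $k$ \emph{base variables}, indexed by $[k]$. For each dyadic interval $I\subseteq[k]$ of length $s\ge1/\delta$, create $p=\lfloor s/(2\Lambda)\rfloor\ge s/(4\Lambda)$ \emph{checks}. Join each variable of $I$ to eight of them, with repetitions allowed, so that every $U\subseteq I$ with $|U|\le\delta s$ has at least $6|U|$ neighbors.

To see that this is possible, choose the endpoints independently and uniformly. If a set of size $u$ has fewer than $6u$ neighbors, then at least $2u$ of its $8u$ edges reach a check already reached by an earlier one. For $u\le\delta s$, the probability that this happens for some set of size $u$ is at most
\[
\binom su\binom{8u}{2u}\left(\frac{8u}p\right)^{2u}\le\left(\frac{2^{10}e^3su}{p^2}\right)^u\le(2^{19}\Lambda^2\delta)^u=4^{-u}.
\]
These probabilities sum to less than $1$. Counting edges shows that for every such $U$, at least $2\cdot6|U|-8|U|=4|U|$ checks receive exactly one edge from $U$.

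A check requires its incident variables, counted with multiplicity, to sum to zero in $\F_2$. There are at most $\Lambda$ interval lengths, and each contributes at most $k/(2\Lambda)$ checks. The solution space thus has dimension at least $k/2$. Choose positions $i_1,\dots,i_{k/2}$ on which every $b\in\F_2^{k/2}$ extends to a solution $x(b)$.

\textbf{Short equations.} Replace each nonempty check $x_{a_1}+\dots+x_{a_D}=0$ by the equations
\[
w_1+x_{a_1}=0,\qquad w_\ell+w_{\ell-1}+x_{a_\ell}=0\quad(2\le\ell\le D),\qquad w_D=0,
\]
in new variables $w_1,\dots,w_D$. These equations sum to the check. Extend $x(b)$ by assigning the partial sums to the new variables. An interval of length $s$ has $8s$ new variables and at most $9s$ equations. In total there are at most $9\Lambda k$ variables and at most $9\Lambda k$ equations.

\textbf{The distributions.} To sample from $\mathcal D_{j,\beta}$, first choose an equation. With probability $1/2$, choose $x_{i_j}=\beta$. Otherwise pick $s$ uniformly from $\{2,4,\dots,2^\Lambda\}$, and choose a uniform equation of the dyadic interval of length $s$ containing $i_j$. If $s<1/\delta$, use $x_{i_j}=\beta$ instead. Output a uniform one of the at most four clauses of the chosen equation. Only $O(\Lambda k)$ distinct clauses can occur, and property (1) is immediate.

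\textbf{Proof of (2).} If $z^0$ and $z^1$ agree at $i_j$, then some $z^\beta$ violates $x_{i_j}=\beta$, and this clause has probability at least $1/2$.

Otherwise, let $U$ be the set of base variables on which they differ. Let $I$ be the smallest dyadic interval containing $i_j$ with $|U\cap I|\le\delta|I|$. It exists because $[k]$ qualifies. Since $i_j\in U$, its length $s$ is at least $1/\delta$. By minimality, $|U\cap I|>\delta s/2$. So $z^0+z^1$ violates more than $2\delta s$ checks of $I$, and hence more than $2\delta s$ equations of $I$. These equations are homogeneous, so each is violated by $z^0$ or by $z^1$. One of the two, say $z^\beta$, violates more than $\delta s$ of them. It violates a clause from $\mathcal D_{j,\beta}$ with probability at least
\[
\frac12\cdot\frac1\Lambda\cdot\frac{\delta s}{9s}\cdot\frac14=\eta.
\]
This completes the proof.\qed

\section{Upper Bound}\label{app:upper}

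We treat each insertion as creating a new edge, which lives until it is deleted.

\begin{lemma}\label{lem:cover}
A deterministic online algorithm can maintain nondecreasing weights $y_e\ge0$, and at each time $t$ a distribution $\mathcal M^t$ over maximum matchings, such that $\Pr_{M\sim\mathcal M^t}[e\in M]\le2y_e$ for every live edge $e$. The final weights satisfy $\sum_ey_e=O(\log n)\cdot\opt(\sigma)$.
\end{lemma}

We derive the theorem before proving the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\eps\ge1/n$, because a matching of size at least $(1-1/n)\mu^t$ is maximum. The algorithm drops deleted edges from its matching. Whenever the size is below $(1-\eps)\mu^t$, it replaces the matching by a fresh sample from $\mathcal M^t$.

Let $a_t=|\mu^t-\mu^{t-1}|$, plus $2y_e$ if update $t$ deletes an edge $e$. The offline algorithm pays for every change of $\mu^t$, so $\sum_ta_t=O(\log n)\cdot\opt(\sigma)$. Split time into consecutive \emph{epochs}: an epoch starting at $s$ contains all $t\ge s$ with $a_{s+1}+\dots+a_t\le\eps\mu^s/8$. The epochs depend only on $\sigma$. Within an epoch, $7\mu^s/8\le\mu^t\le9\mu^s/8$. If $\mu^s=0$, no sample is drawn in the epoch.

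Suppose a sample is drawn during an epoch. Let $X$ be the number of its edges deleted in the rest of the epoch, plus the total variation of $\mu^t$ over that period. By Lemma~\ref{lem:cover} and the monotonicity of the weights, $\E[X]\le\eps\mu^s/8$, conditioned on the past. Another sample in the same epoch requires $X>7\eps\mu^s/8$, which has probability at most $1/7$. An epoch therefore has at most $7/6$ samples in expectation, and adds $O(\mu^s)$ edges to the matching in expectation.

If the next epoch starts at $s'$, then $\mu^s<(8/\eps)(a_{s+1}+\dots+a_{s'})$. For the last epoch, $\mu^s\le\sum_ta_t$. The expected number of edges added is thus $O(1/\eps)\sum_ta_t$. The recourse is at most twice the number of edges added.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
New edges have weight zero. At time $t$, repeat the following until a suitable distribution exists. Let $U$ be the set of live edges with $y_e<1/2$; the requirement is vacuous for the other edges. The convex hull of the maximum matchings, projected onto $U$, is disjoint from $\{x:x\le2y|_U\}$. By strict separation, there is a vector $w\ge0$ supported on $U$ with $w(M)>2\langle w,y\rangle$ for every maximum matching $M$. Scale $w$ so that $\min_Mw(M)=1$, and then cap its entries at $1$. Now $w(M)\ge1$ for all these $M$, and $\langle w,y\rangle<1/2$. Update
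\[
y_e\leftarrow y_e+w_e\,(y_e+n^{-2}).
\]
This raises $\sum_ey_e$ by at most $1$ and keeps every weight at most $2$.

Let $E^*$ be the set of edges ever used by an optimal offline solution, so that $|E^*|\le\opt(\sigma)$. Define $\Phi=\sum_{e\in E^*}\log_2(1+n^2y_e)$. An iteration multiplies $1+n^2y_e$ by $1+w_e$. Since $\log_2(1+w_e)\ge w_e$ and $E^*$ contains a current maximum matching, $\Phi$ rises by at least $1$. Since $0\le\Phi\le|E^*|\log_2(1+2n^2)$, there are $O(\log n)\cdot\opt(\sigma)$ iterations in total.
\end{proof}

{\footnotesize
\begin{thebibliography}{AAABN09}
\bibitem[AAABN09]{AAABN09} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor. The online set cover problem. \emph{SIAM J. Comput.}, 2009.
\bibitem[BBLS23]{BBLS23} S.~Bhattacharya, N.~Buchbinder, R.~Levin, and T.~Saranurak. Chasing positive bodies. In \emph{FOCS}, 2023. arXiv:2304.01889.
\bibitem[BELP18]{BELP18} E.~Bampis, B.~Escoffier, M.~Lampis, and V.~Th.~Paschos. Multistage matchings. In \emph{SWAT}, 2018.
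\bibitem[BHR19]{BHR19} A.~Bernstein, J.~Holm, and E.~Rotenberg. Online bipartite matching with amortized $O(\log^2n)$ replacements. \emph{J. ACM}, 2019.
\bibitem[BN09]{BN09} N.~Buchbinder and J.~Naor. Online primal-dual algorithms for covering and packing. \emph{Math. Oper. Res.}, 2009.
\bibitem[BPS20]{BPS20} A.~Bernstein, M.~Probst Gutenberg, and T.~Saranurak. Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing. In \emph{FOCS}, 2020.
\bibitem[Chr26]{Chr26} N.~Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
\bibitem[CY24]{CY24} G.~Cohen and T.~Yankovitz. Asymptotically-good RLCCs with $(\log n)^{2+o(1)}$ queries. In \emph{CCC}, 2024.
\bibitem[Fis66]{Fis66} M.~E.~Fisher. On the dimer solution of planar Ising models. \emph{J. Math. Phys.}, 1966.
\bibitem[FKLS26]{FKLS26} M.~Feldman, G.~Kehne, R.~Levin, and S.~Sarkar. Dynamic contention resolution schemes. arXiv:2609.21993, 2026.
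\bibitem[GP13]{GP13} M.~Gupta and R.~Peng. Fully dynamic $(1+\eps)$-approximate matchings. In \emph{FOCS}, 2013.
\bibitem[GTW14]{GTW14} A.~Gupta, K.~Talwar, and U.~Wieder. Changing bases: Multistage optimization for matroids and matchings. In \emph{ICALP}, 2014. arXiv:1404.3768.
\bibitem[KM24]{KM24} V.~M.~Kumar and G.~Mon. Relaxed local correctability from local testing. In \emph{STOC}, 2024.
\bibitem[KT00]{KT00} J.~Katz and L.~Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In \emph{STOC}, 2000.
\bibitem[SS96]{SS96} M.~Sipser and D.~A.~Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 1996.
\end{thebibliography}}

\end{document}
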